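# Compatibility of Pitman–Yor disclosure risk models under cross-classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** The disclosure risk of microdata is assessed with respect to a key, that is, a set of identifying variables whose cross-classification partitions the records. The Pitman–Yor model for this partition has a discount parameter that can be tuned to any one key. We ask when the models of different keys can describe the same population, of unbounded size. For two variables, neither a function of the other in the sample, we show that the Pitman–Yor posteriors of the variables and of their cross-classification arise from one law for the records, for some scale parameters, if and only if the three discounts are equal. For any number of variables and any sample, we find the exact parameter range in which the predictive rules of the variables and of the full key can all hold given the complete records. For priors, we do the same for all keys at once. Approximation allows more. For positive discounts, the priors of the variables and of the full key can be matched with arbitrarily small total variation error, for suitable scales, if and only if the odds $\alpha/(1-\alpha)$ of the full key lie between the maximum and the sum of the odds of the variables.

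**MSC2020 subject classifications:** Primary 62F15, 60G09; secondary 62H17, 60C05.

**Keywords and phrases:** Bayesian nonparametrics, contingency table, coupling, disclosure risk assessment, Pitman–Yor process prior, random partition.

## 1. Introduction

Before publishing a sample of $n$ records from a population of size $N$, an agency must consider which variables an intruder might know. Each such set of variables, called a key, groups the records into cells. A standard measure of risk is the number $\tau_1$ of sampled records that are alone in their cell in the whole population (Bethlehem et al. [3]). Partition-based methods estimate $\tau_1$ from the cell frequencies only (Samuels [13], Camerlenghi et al. [5]). Among them, Favaro et al. [7] assign to the partition a Pitman–Yor prior with discount $\alpha$ and scale $\theta$, and obtain the posterior of $\tau_1$ in closed form. With $m_1$ sample uniques, its mean is

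$$
\hat\tau_1=m_1\frac{(\theta+\alpha+n-1)_{(N-n)}}{(\theta+n)_{(N-n)}}\approx m_1\Big(\frac nN\Big)^{1-\alpha},\tag{1}
$$

where $(a)_{(r)}$ is the rising factorial and the approximation is for large $n$ and $N$. The method owes its flexibility to the discount, which is fitted to the data.

Since the intruder's knowledge is uncertain, it is natural to apply (1) to several keys, for instance to race, to occupation, and to race by occupation. This produces three posteriors for one population. Their partitions are not free to vary separately, because the third is the common refinement of the first two. Is there any distribution of the unseen records under which all three posteriors are correct? In particular, can cross-classification increase the discount?

Earlier joint constructions of Pitman–Yor partitions fall into two groups: i) coagulation–fragmentation dualities, in which one partition refines the other (Pitman [10], Bertoin and Goldschmidt [2], Dong et al. [6]; see James [8] for extensions to other laws); ii) partitions obtained by cutting a random tree. In the first group the discount can change, but one variable is a recoding of the other. In the second group the variables can be crossed. Two independent mutation processes on the coalescent of Kingman [9] give partitions with discount $0$ and scales $\theta_1,\theta_2$, whose common refinement has scale $\theta_1+\theta_2$. The Brownian fragmentation of Aldous and Pitman [1] similarly yields examples with discount $1/2$. We know of no published result determining which discounts are possible for crossed variables.

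In this paper, we show that this division is forced. If two variables and their cross-classification all induce Pitman–Yor partitions, then either one variable determines the other or the three discounts coincide. The same holds for posteriors, given any sample in which neither variable is constant. No assumption is made on the dependence between the variables, and the parameters may be fitted to the data. We then treat any number of variables under the stronger requirement that each Pitman–Yor rule hold given the complete records, and obtain explicit necessary and sufficient conditions. Finally, for priors with positive discounts, we determine how far the discount can rise when the variables and the full key need only be approximately Pitman–Yor.

Section 2 defines compatibility and states the results. Section 3 illustrates them with a Brownian example and with the American Community Survey. Section 4 discusses what remains open. All four theorems are proved in the appendices.

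## 2. Pitman–Yor models for several keys

Records are vectors $X_j=(X_{j,1},\dots,X_{j,d})\in\mathbb N^d$, with $d\ge2$. The first $n\ge1$ records are observed and regarded as fixed. A key is a non-empty set $S\subseteq\{1,\dots,d\}$. For $N\ge n$, let $\Pi^S_N$ be the partition of $\{1,\dots,N\}$ that groups records agreeing on $S$. Let $K^S_N$ be its number of blocks, and put $k_S=K^S_n$.

We write $i$ for the key $\{i\}$, and omit the index for the full key $\{1,\dots,d\}$. Thus $\Pi_N$ is the common refinement of $\Pi^1_N,\dots,\Pi^d_N$. From now on its blocks are called cells, and the sample has $k$ of them.

### 2.1. The Pitman–Yor rule and compatibility

Let $\alpha\in[0,1)$ and $\theta>-\alpha$. A growing sequence of partitions *follows the $(\alpha,\theta)$ rule* if, for every $N\ge n$ and every block $B$ of $\Pi_N$,

$$
\mathbb P(N+1\text{ joins }B\mid\Pi_N)=\frac{|B|-\alpha}{\theta+N}.\tag{2}
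$$

A new block is then opened with probability $u(N)=(\theta+\alpha K_N)/(\theta+N)$. Started from the observed partition, (2) generates the Pitman–Yor posterior of the population partition. Started from $n=1$, it generates the prior, whose ranked block frequencies have the Poisson–Dirichlet law $\mathrm{PD}(\alpha,\theta)$. See Pitman [11, Chapter 3].

**Definition 1.** Parameters $(\alpha_S,\theta_S)$, indexed by a family of keys, are *compatible* if there is a law for $(X_N)_{N>n}$ under which $(\Pi_N^S)_{N\ge n}$ follows the $(\alpha_S,\theta_S)$ rule for each key $S$ in the family. They are *predictively compatible* if the law can be chosen so that each rule holds conditionally on $X_1,\dots,X_N$.

Compatibility says that the separate posteriors are margins of one distribution. Predictive compatibility also says that, as sampling continues, the analyst of a key loses nothing by ignoring the other information in the records. Since the sample is fixed, both notions cover empirical Bayes choices of the parameters.

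**Remark 1.** Definition 1 does not require exchangeability. However, suppose that $n=1$ and that the family contains all single variables. Then compatibility implies the existence of a random discrete distribution whose $S$-margin has $\mathrm{PD}(\alpha_S,\theta_S)$ ranked masses, for each $S$ in the family. See Appendix C. This exchangeable version need not retain the predictive property.

### 2.2. Compatibility of posteriors

In this section the family consists of the $d$ single variables and the full key. Our main result concerns two variables, each of which may itself be a cross-classification.

**Theorem 1.** *Let $d=2$, and let $(\alpha_1,\theta_1)$, $(\alpha_2,\theta_2)$ and $(\alpha,\theta)$ be compatible. Then $\alpha=\max(\alpha_1,\alpha_2)$. If moreover $n=1$ or $\min(k_1,k_2)\ge2$, then at least one of the following holds:*

*i) $\alpha_1=\alpha_2=\alpha$;*

*ii) for some $i\in\{1,2\}$, $(\alpha_i,\theta_i)=(\alpha,\theta)$ and $\Pi^i_N=\Pi_N$ almost surely for all $N\ge n$.*

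See Appendix A for the proof. It examines the event that the first variable takes boundedly many values in a large population. This event has polynomially small probability, and on it each block of the second variable splits into boundedly many cells. Such a splitting cannot change the power law of the block sizes. So, if $\alpha_2<\alpha$, there must be very few cells, and comparing the probabilities of these two events gives the result.

Under predictive compatibility, the whole parameter range can be found for every $d$.

**Theorem 2.** *For any $d\ge2$ and any sample, the parameters $(\alpha_1,\theta_1),\dots,(\alpha_d,\theta_d)$ and $(\alpha,\theta)$ are predictively compatible if and only if*

$$
\alpha_i\le\alpha\quad\text{and}\quad\theta_i+\alpha_i\le\theta+\alpha,\qquad i=1,\dots,d,\tag{3}
$$

*and*

$$
\theta+\alpha k\le\sum_{i:\,\alpha_i=\alpha}(\theta_i+\alpha k_i).\tag{4}
$$

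See Appendix B for the proof. The left side of (4) is positive, so again $\alpha=\max_i\alpha_i$. The main step shows that predictive compatibility forces

$$
u(N)\le u_1(N)+\dots+u_d(N)\quad\text{almost surely, for all }N\ge n,\tag{5}
$$

where $u_i(N)$ is the probability of a new value of variable $i$. This does not follow from a union bound at time $N$, since a new cell can be a new combination of old values.

**Corollary 1.** *Let $d=2$, and suppose that neither variable is a function of the other in the sample. There exist scales making the discounts $\alpha_1,\alpha_2,\alpha$ compatible if and only if $\alpha_1=\alpha_2=\alpha$.*

Indeed, the assumption gives $\min(k_1,k_2)\ge2$ and excludes case ii) of Theorem 1. Conversely, equal discounts satisfy (3) and (4) with a sufficiently large common scale. Thus, for two crossed variables, compatible models give the same factor $(n/N)^{1-\alpha}$ in (1) to all three keys.

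### 2.3. A sampling scheme for all keys

We now take $n=1$ and ask for a Pitman–Yor model on each of the $2^d-1$ keys. Call $M\subseteq\{1,\dots,d\}$ an *upper set* if $i\in M$ and $\alpha_j>\alpha_i$ imply $j\in M$. If the discounts are equal, every set is an upper set.

**Theorem 3.** *Let $n=1$. Parameters $(\alpha_S,\theta_S)$, indexed by all keys, are predictively compatible if and only if there are numbers $c_M\ge0$, indexed by the non-empty upper sets, such that for every key $S$*

$$
\alpha_S=\max_{i\in S}\alpha_i,\qquad\theta_S+\alpha_S=\sum_{M:\,M\cap S\ne\emptyset}c_M.\tag{6}
$$

See Appendix C for the proof. In particular, for any common discount $\alpha\in[0,1)$ one may take
$$
\theta_S+\alpha=\sum_{i\in S}(\theta_i+\alpha).
$$
By Remark 1, this gives a prior on $d$-way tables all of whose margins are Pitman–Yor. It extends the additivity of scales on Kingman's coalescent to every discount.

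Sufficiency is proved by Algorithm 1, which grows a tree on the records and marks each edge with the variables that change along it. For zero discounts it is a copy-and-mutate scheme of the kind used by Stephens and Donnelly [14]. For other recursive trees that generate Pitman–Yor partitions, see Dong et al. [6].

> **Algorithm 1: adding record $N+1$.** All draws use fresh randomness.
>
> 1. Draw $j$ uniformly from $\{1,\dots,N\}$.
> 2. If $N=1$, set $M'=\emptyset$. Otherwise draw $j'\neq j$ uniformly from the other records, and $U$ uniformly from $(0,1)$. Let $M'$ consist of the variables $i$ that mark the first edge of the path from $j$ to $j'$ and satisfy $U<\alpha_i(N-1)/(N-\alpha_i)$.
> 3. Draw independent standard exponential variables $E_0$ and $(E_M)$. Let $M''$ consist of the $i$ such that $(N-\alpha_i)E_M<c_ME_0$ for some upper set $M\ni i$.
> 4. Join $N+1$ to $j$ by an edge marked $M'\cup M''$. Give the new record unused values of the marked variables, and copy the others from record $j$.

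### 2.4. Approximate compatibility

The proof of Theorem 1 uses rare events, so it is natural to ask what remains when small errors are allowed. We return to the $d$ variables and the full key, with $n=1$. The *error* of a key $S$ is the total variation distance between the law of its partition of $\mathbb N$ and the Pitman–Yor law with parameters $(\alpha_S,\theta_S)$.

**Theorem 4.** *Let $\alpha_1,\dots,\alpha_d,\alpha\in(0,1)$, and consider the condition*

$$
\max_{1\le i\le d}\frac{\alpha_i}{1-\alpha_i}\le\frac{\alpha}{1-\alpha}\le\sum_{i=1}^d\frac{\alpha_i}{1-\alpha_i}.\tag{7}
$$

*i) If (7) holds, then for every $\varepsilon>0$ there are scales, and a random distribution on $\mathbb N^d$, such that records sampled from it have all $d+1$ errors below $\varepsilon$. The $d+1$ partition laws can be taken absolutely continuous with respect to their Pitman–Yor counterparts.*

*ii) If (7) fails, then for all scales and every law of the records, the $d+1$ errors sum to at least $1$.*

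See Appendix D for the proof, which arranges one Poisson–Dirichlet sequence into a table having other such sequences as its exact margins.

For example, let $d=2$ and $\alpha_1=\alpha_2=1/3$. Exact compatibility requires $\alpha=1/3$, whereas approximate compatibility allows precisely $\alpha\in[1/3,1/2]$. For a 1% sample, the factor $(n/N)^{1-\alpha}$ then ranges from about $0.046$ to $0.1$.

**Remark 2.** Under the prior in i), the merging theorem of Blackwell and Dubins [4] applies to each of the $d+1$ keys. Hence the posterior of $\tau_1$, given the sample partition of that key, approaches the posterior of Favaro et al. [7] in total variation as $n\to\infty$, almost surely and uniformly in $N>n$.

## 3. Illustrations

### 3.1. A Brownian example

Compatibility is strictly weaker than predictive compatibility. Cut the Brownian continuum random tree at the points of a Poisson process of rate $\lambda$ per unit length. Aldous and Pitman [1] show that the component masses, in size-biased order, are distributed as

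$$
\frac{\lambda^2}{\lambda^2+Q_{j-1}}-\frac{\lambda^2}{\lambda^2+Q_j},\qquad j\ge1,
$$

where $Q_j=Z_1^2+\dots+Z_j^2$ for independent standard Gaussian variables. Suppose that $\lambda^2$ is an independent $\chi^2_{2\theta+1}$ variable. Then the stick-breaking fractions $Z_j^2/(\lambda^2+Q_j)$ are independent $\mathrm{Beta}(1/2,\theta+j/2)$ variables, so the ranked masses are $\mathrm{PD}(1/2,\theta)$.

Now take $R>0$ with $R^2\sim\chi^2_3$, and an independent uniform variable $U$. Both $(UR)^2$ and $\{(1-U)R\}^2$ are $\chi_1^2$. Put two conditionally independent sets of cuts on an independent tree, with rates $UR$ and $(1-U)R$, and sample leaves from the mass measure. Let variable $i$ record the component of a leaf after the cuts of type $i$.

The two sets of cuts together have rate $R$. Hence $(1/2,0)$, $(1/2,0)$ and $(1/2,1)$ are compatible for $n=1$. They are not predictively compatible, since (4) would read $3/2\le1$.

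### 3.2. The 2018 American Community Survey

Favaro et al. [7] cross-classify region, race and occupation, with 9, 139 and 531 levels. Their 10% sample has $n=243{,}232$ and $m_1=9{,}620$. Thus $k\ge9{,}620$, while $k_1+k_2+k_3\le679$. By Theorem 2, predictively compatible Pitman–Yor models for the three variables and the full key must satisfy

$$
\sum_{i:\,\alpha_i=\alpha}\theta_i\ \ge\ \theta+8{,}941\,\alpha .
$$

The fitted discount is not reported. The estimate $\hat\tau_1=2{,}958$ corresponds, through the approximation in (1), to $\alpha\approx0.49$. At this value $u(n)>0.019$. By (5), the probabilities that the next record shows an unseen region, race or occupation would have to sum to more than 1.9%. Yet at most 679 sampled records, under 0.3%, are unique in some single variable.

This does not affect the accuracy that Favaro et al. [7] observe for the full key. It shows that their fit can be combined predictively with Pitman–Yor models for the single variables only at implausible parameter values.

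## 4. Discussion

We studied whether the Pitman–Yor model can be used for several keys at once. For two crossed variables, exact compatibility leaves a single discount to be shared by the three keys. Risk assessments with separately tuned discounts are therefore, in general, not the margins of any distribution of an unbounded population. For priors with positive discounts and freely chosen scales, they can be arbitrarily close to such margins exactly under (7).

Some questions are not settled here. By compactness, incompatible parameters already fail for some finite population size, but we give no bound on that size. For $d\ge3$, Theorem 1 gives $\alpha=\max_i\alpha_i$ when every key is Pitman–Yor. When only the single variables and the full key are Pitman–Yor, we prove this only under predictive compatibility. We also do not determine all compatible scales for a common discount, which by Section 3.1 can exceed the range in Theorem 2. Finally, the proof of Theorem 1 needs the polynomial probability of seeing few values, so it does not cover all Gibbs-type priors.

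## Appendix A: Proof of Theorem 1

The sample and the parameters are fixed, and $m=N-n\to\infty$. We write $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$. We repeatedly use $(a)_{(r)}/r!\asymp(r+1)^{a-1}$ for $a>0$. A sequence of events is *negligible* if its probabilities are $O(N^{-A})$ for every $A$.

For $\alpha\in(0,1)$, the Sibuya distribution on $\{1,2,\dots\}$ has mass function and tail

$$
f_\alpha(x)=\frac{\alpha(1-\alpha)_{(x-1)}}{x!}\asymp x^{-1-\alpha},\qquad
\bar F_\alpha(r)=\sum_{x>r}f_\alpha(x)=\frac{(1-\alpha)_{(r)}}{r!}\asymp r^{-\alpha}.
$$

Set $\bar F_0\equiv1$. In Lemmas 1–3, $(\Pi_N)$ is any sequence following the $(\alpha,\theta)$ rule from a partition of $\{1,\dots,n\}$ with $k$ blocks.

### A.1. Bounded splitting

Let $K_{N,>r}$ be the number of blocks of $\Pi_N$ with more than $r$ elements.

**Lemma 1.** *For $r\ge1$ and $\delta,\varepsilon>0$, the event that $K_N\ge\delta\log^2N$ and $|K_{N,>r}/K_N-\bar F_\alpha(r)|>\varepsilon$ is negligible.*

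*Proof.* If $\alpha=0$, then $K_N-k$ is a sum of independent Bernoulli variables with total mean $O(\log N)$. So $\mathbb Ee^{K_N}$ grows at most polynomially, and $\{K_N\ge\delta\log^2N\}$ is itself negligible.

Let $\alpha>0$. The posterior is the prior conditioned on a fixed event of positive probability, so we may assume $n=1$. By (2), the block sizes, listed in uniformly random order, equal $(n_1,\dots,n_h)$, where $\sum_in_i=N$, with probability

$$
\frac{N!}{(\theta+1)_{(N-1)}}\,\frac{(\theta/\alpha+1)_{(h-1)}}{\alpha\,h!}\prod_{i=1}^hf_\alpha(n_i).
$$

This is the usual product form (Pitman [11, Chapters 1 and 3]). The factor before the product is at most $CN^C$, uniformly in $h\le N$. Drop the constraint $\sum_in_i=N$ and apply Hoeffding's inequality to $h$ independent Sibuya variables. The stated deviation occurs together with $K_N=h$ with probability at most $2CN^Ce^{-2\varepsilon^2h}$. Now sum over $h\ge\delta\log^2N$. ∎

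**Lemma 2.** *Let $(\Pi'_N)$, defined on the same probability space, follow an $(\alpha',\theta')$ rule with $\alpha'<\alpha$. Fix an integer $J\ge1$. The event that $K_N>\log^2N$ and every block of $\Pi'_N$ is a union of at most $J$ blocks of $\Pi_N$ is negligible.*

*Proof.* On this event $K_N'\ge K_N/J$. Also, every block of $\Pi'_N$ larger than $Jr$ contains a block of $\Pi_N$ larger than $r$. Hence

$$
\frac{K_{N,>r}}{K_N}\ge\frac1J\,\frac{K'_{N,>Jr}}{K'_N}.
$$

Since $\alpha'<\alpha$, we can fix $r$ and $\varepsilon>0$ with $\bar F_{\alpha'}(Jr)/J>\bar F_\alpha(r)+2\varepsilon$. Then either $K_{N,>r}/K_N$ differs from $\bar F_\alpha(r)$ by more than $\varepsilon$, or $K'_{N,>Jr}/K'_N$ differs from $\bar F_{\alpha'}(Jr)$ by more than $\varepsilon$. Apply Lemma 1 to both sequences, with $\delta=1/J$. ∎

### A.2. Populations with few blocks

Call a block *new* if it contains none of $1,\dots,n$. Put $\eta=\theta+\alpha k$ and $\rho=n-\alpha k$, both of which are positive.

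**Lemma 3.** *Fix an integer $j\ge0$.*

*a) There is $c>0$ such that, for large $m$, with probability at least $cm^{-\eta-j\alpha}$ there are exactly $j$ new blocks, each of size at least $m/(4j)$. The size condition is void for $j=0$.*

*b) If $\alpha>0$, the probability that $K_N\le\log^2N$ and at least $j$ new blocks have size at least $m/\log^3N$ is at most $m^{-\eta-j\alpha+o(1)}$.*

*Proof.* Multiply the probabilities (2), treating the old blocks as one group of initial weight $\rho$. The new blocks, in uniformly random order, have sizes $(l_1,\dots,l_h)$ with probability

$$
\frac{m!}{(\eta+\rho)_{(m)}}\,\frac{(\rho)_{(m-l)}}{(m-l)!}\,\frac{\prod_{i=0}^{h-1}(\eta+i\alpha)}{h!}\prod_{i=1}^h\frac{(1-\alpha)_{(l_i-1)}}{l_i!},\qquad l=\sum_il_i\le m.\tag{8}
$$

For a), take $h=j$ and all $l_i\in[m/(4j),m/(2j)]$. There are $\asymp m^j$ such terms, each of order $m^{-\eta-j(1+\alpha)}$.

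For b), note that uniformly in $h\le\log^2N$, expression (8) is at most

$$
m^{1-\eta-\rho+o(1)}(m-l+1)^{\rho-1}\prod_{i=1}^hf_\alpha(l_i).
$$

Call $l_i$ large if $l_i\ge m/\log^3N$. Summing $f_\alpha$ over large values gives $m^{-\alpha+o(1)}$. The choice of $h$, and of any bounded number of indices, costs a factor $m^{o(1)}$. Therefore the terms with $l\le m/2$ and at least $j$ large entries contribute at most $m^{-\eta-j\alpha+o(1)}$.

If $l>m/2$, the greatest entry is large once $N$ is large. With the other entries fixed, summing $(m-l+1)^{\rho-1}f_\alpha(l_i)$ over this entry gives at most

$$
m^{-1-\alpha+o(1)}\sum_{x=1}^{m+1}x^{\rho-1}=m^{\rho-1-\alpha+o(1)}.
$$

At least $\max(j-1,0)$ of the other entries are large. These terms therefore contribute at most $m^{-\eta-\max(j,1)\alpha+o(1)}$. ∎

### A.3. Proof of Theorem 1

Any sequence following the $(\alpha,\theta)$ rule satisfies, for fixed $t\ge n$ and $N\to\infty$,

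$$
\mathbb E\{u(N)\mid\Pi_t\}=u(t)\prod_{s=t}^{N-1}\frac{\theta+s+\alpha}{\theta+s+1}\sim(\theta+\alpha K_t)\frac{\Gamma(\theta+t)}{\Gamma(\theta+t+\alpha)}\,N^{\alpha-1}.\tag{9}
$$

Summing over $N$ gives $\mathbb EK_N=N^{\alpha+o(1)}$. Since $K_N^i\le K_N$, compatibility implies $\alpha_i\le\alpha$. If the three discounts are equal there is nothing more to prove. So assume, by symmetry, that $\alpha_2<\alpha$. In particular $\alpha>0$.

Fix $j\ge0$, and let $F_N$ be the event of Lemma 3a) for $\Pi^1_N$. On $F_N$ the first variable takes $k_1+j$ values, so each block of $\Pi_N^2$ is a union of at most $k_1+j$ cells. By Lemma 2, the event $F_N\cap\{K_N>\log^2N\}$ is negligible.

On $F_N\cap\{K_N\le\log^2N\}$, each of the $j$ new blocks of $\Pi_N^1$ contains a cell of size at least $m/(4j\log^2N)$. These cells are distinct and new. Lemma 3b) therefore gives, for every $A$,

$$
c\,m^{-(\theta_1+\alpha_1k_1+j\alpha_1)}\le\mathbb P(F_N)\le O(N^{-A})+m^{-(\theta+\alpha k+j\alpha)+o(1)}.
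$$

It follows that

$$
\theta_1+\alpha_1(k_1+j)\ge\theta+\alpha(k+j)\qquad\text{for all }j\ge0.\tag{10}
$$

Letting $j\to\infty$ yields $\alpha_1=\alpha$, which proves the first assertion.

For a block $R$ of $\Pi_n^1$, let $\kappa(R)$ be the number of sample cells that it contains. With $j=0$, inequality (10) becomes

$$
\theta_1-\theta\ge\alpha\sum_R\{\kappa(R)-1\}.\tag{11}
$$

If the next $m$ records all fall in the sample cells of $R$, then they all join $R$. By (2),

$$
\frac{(|R|-\alpha\kappa(R))_{(m)}}{(\theta+n)_{(m)}}\le\frac{(|R|-\alpha)_{(m)}}{(\theta_1+n)_{(m)}}.
$$

Comparing powers of $m$ gives $\theta_1-\theta\le\alpha\{\kappa(R)-1\}$ for every $R$. If $k_1\ge2$, this and (11) force $\kappa(R)=1$ for all $R$. If $n=1$, the same conclusion is trivial. In both cases $\Pi^1_n=\Pi_n$ and $\theta_1=\theta$.

Thus $K_N^1$ and $K_N$ have the same law. Since $\Pi_N$ refines $\Pi^1_N$, the two partitions are almost surely equal. ∎

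## Appendix B: Proof of Theorem 2

Put $I=\{i:\alpha_i=\alpha\}$.

### B.1. Necessity

As in Appendix A.3, $\alpha_i\le\alpha$. With positive probability, record $n+1$ has a new value of variable $i$, and hence opens a cell. Condition on this event. The next $m$ records all join that cell with probability
$$
\frac{(1-\alpha)_{(m)}}{(\theta+n+1)_{(m)}}\asymp m^{-n-\theta-\alpha}.
$$
They all share its value of variable $i$ with probability $\asymp m^{-n-\theta_i-\alpha_i}$. The first event implies the second, which proves (3).

We next prove (5). Fix $t\ge n$ and condition throughout on $X_1,\dots,X_t$. Let $A_i$ be the set of values of variable $i$ among these records. For $N\ge t$, let $C_i(N)$ count the cells of $\Pi_N$ whose value of variable $i$ is outside $A_i$, and let $V_i(N)$ count the records in them. The rule for variable $i$ gives

$$
\mathbb P(X_{N+1,i}\notin A_i\mid X_1,\dots,X_N)=\frac{\theta_i+\alpha_iK_t^i+V_i(N)}{\theta_i+N}.
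$$

This is the martingale of a Pólya urn, started at $u_i(t)$. So its mean is $u_i(t)$, and $\mathbb EV_i(N)=(N-t)u_i(t)$.

By the rule for the full key, record $N+1$ joins one of these $C_i(N)$ cells with conditional probability $\{V_i(N)-\alpha C_i(N)\}/(\theta+N)$. Subtracting, we find that $c_i(N)=\mathbb EC_i(N)$ satisfies

$$
c_i(N+1)-c_i(N)=\frac{(\theta+t)u_i(t)+\alpha c_i(N)}{\theta+N},\qquad c_i(t)=0.
$$

The mean $c(N)=\mathbb E(K_N-K_t)$ satisfies the same recursion with $u(t)$ in place of $u_i(t)$. Hence $c_i(N)=c(N)u_i(t)/u(t)$, and $c(N)\to\infty$.

At most $\prod_i|A_i|$ cells have all their values in the sets $A_i$. Therefore
$$
c(N)\le\prod_i|A_i|+\sum_ic_i(N).
$$
Dividing by $c(N)$ and letting $N\to\infty$ proves (5) at time $t$.

Now take conditional expectations in (5), at time $N$, given $X_1,\dots,X_t$. By predictive compatibility, (9) applies to every term. Multiplying by $N^{1-\alpha}$ and letting $N\to\infty$ gives, almost surely,

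$$
(\theta+\alpha K_t)\frac{\Gamma(\theta+t)}{\Gamma(\theta+t+\alpha)}\le\sum_{i\in I}(\theta_i+\alpha K^i_t)\frac{\Gamma(\theta_i+t)}{\Gamma(\theta_i+t+\alpha)}.
$$

For each $t$, the event $K_t=k$ has positive probability, and on it $K_t^i=k_i$ for all $i$. Substitute these values, multiply by $t^\alpha$, and let $t\to\infty$ to obtain (4).

### B.2. Sufficiency

Assume (3). We add records one at a time, maintaining (4) for the current block counts. Suppose that $N$ records have been constructed. For a block $R$ of $\Pi_N^i$ containing $\kappa(R)$ cells, set

$$
a_i(R)=\frac{|R|-\alpha_i}{\theta_i+N}-\frac{|R|-\alpha\kappa(R)}{\theta+N}.
$$

For $1\le b\le N$, the function $(x,y)\mapsto(b-x)/(N-x+y)$ is decreasing in each of $x\in[0,1)$ and $y>0$. Evaluating it at $(\alpha_i,\theta_i+\alpha_i)$ and $(\alpha,\theta+\alpha)$, and using $\kappa(R)\ge1$, shows that $a_i(R)\ge0$. Moreover
$$
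\sum_Ra_i(R)=u(N)-u_i(N).
$$

For $i\in I$ we have $\theta_i\le\theta$, so (4) gives $\sum_{i\in I}u_i(N)\ge u(N)$. On a circle of length one we can therefore choose arcs of lengths $u_i(N)/u(N)\le1$, for $i=1,\dots,d$, such that those with $i\in I$ cover the circle.

Let record $N+1$ repeat cell $B$ with probability $(|B|-\alpha)/(\theta+N)$. With the remaining probability $u(N)$, draw a uniform point on the circle. Give variable $i$ an unused value if the point lies in arc $i$. Otherwise give it the value of a block $R$ drawn with probability proportional to $a_i(R)$.

In this second case some variable in $I$ receives an unused value, so a new cell is opened. The rule for the full key thus holds, and the rule for variable $i$ holds by the definition of $a_i(R)$. Whenever a cell is opened, the left side of (4) increases by $\alpha$ and the right side by at least $\alpha$. Otherwise neither side changes. Hence (4) is maintained. ∎

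## Appendix C: Proofs of Theorem 3 and Remark 1

### C.1. Necessity in Theorem 3

Apply Theorem 1 to the pair formed by a key $S$, viewed as one variable, and a variable outside $S$. By induction, $\alpha_S=\max_{i\in S}\alpha_i$. Theorem 1 also shows that $\Pi^j_N$ almost surely refines $\Pi^i_N$ when $\alpha_j>\alpha_i$.

Condition on the first $N$ records being identical, an event of positive probability. Let $D$ be the set of variables in which record $N+1$ differs from them. Then $D$ is almost surely an upper set, and

$$
\sum_{M:\,M\cap S\ne\emptyset}N\,\mathbb P(D=M)=\frac{N(\theta_S+\alpha_S)}{\theta_S+N}.
$$

For non-empty $M$ the numbers $N\,\mathbb P(D=M)$ are therefore bounded. Their limits $c_M$ along a common subsequence satisfy (6).

### C.2. Sufficiency in Theorem 3

In Algorithm 1, the inequalities defining $M'$ and $M''$ become easier to satisfy as $\alpha_i$ increases. By induction, every mark is an upper set. Note that an upper set meeting $S$ contains an element of $S$ with discount $\alpha_S$.

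The blocks of $\Pi_N^S$ are the subtrees left after deleting the edges whose marks meet $S$. Record $N+1$ joins such a block $B$ if and only if $j\in B$ and $M'\cup M''$ misses $S$.

Consider the pairs $(j,j')$ with $j\in B$ for which the first edge of the path has a mark meeting $S$. There is no such pair with $j'\in B$. There is exactly one for each $j'\notin B$, with $j$ the vertex of $B$ nearest to $j'$. Hence, given the marked tree and for $N\ge2$,

$$
\mathbb P(j\in B,\ M'\cap S=\emptyset)=\frac{|B|}N-\frac{N-|B|}{N(N-1)}\,\frac{\alpha_S(N-1)}{N-\alpha_S}=\frac{|B|-\alpha_S}{N-\alpha_S}.
$$

The final expression is also correct for $N=1$. Independently,

$$
\mathbb P(M''\cap S=\emptyset)=\mathbb E\exp\Big(-E_0\,\frac{\theta_S+\alpha_S}{N-\alpha_S}\Big)=\frac{N-\alpha_S}{\theta_S+N}.
$$

The product is (2). The marked tree determines the partitions of all keys, and determines the records if the least unused value is always chosen. So the rule holds conditionally on the records. ∎

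### C.3. Proof of Remark 1

Apply the same independent uniform permutation of $\{1,\dots,N\}$ to the $d$ infinite partitions $\Pi^1,\dots,\Pi^d$. The space of $d$-tuples of partitions is compact, so the resulting laws have a weak subsequential limit as $N\to\infty$. This limit is invariant under simultaneous finite permutations. Common refinement is continuous and Pitman–Yor partitions are exchangeable, so each $\Pi^S$ in the family keeps its law.

Label the blocks of each $\Pi^i$ with independent uniform variables. The resulting records are exchangeable. By Kingman's correspondence (Pitman [11, Chapter 2]), their de Finetti measure has the required margins. ∎

## Appendix D: Proof of Theorem 4

Write $\beta=\alpha/(1-\alpha)$, and similarly with indices. Thus $1/\alpha=1+1/\beta$ and $1/(1-\alpha)=1+\beta$.

### D.1. Proof of part ii)

For a partition $\pi$ of $\mathbb N$, let $D_\pi(x)$ be the least number of blocks whose union has a complement of upper density at most $x$.

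Under the Pitman–Yor law with $\alpha>0$, the ranked frequencies almost surely sum to one and satisfy $p_j\sim Wj^{-1/\alpha}$, for some $0<W<\infty$ (Pitman [11, Theorem 3.8 and Lemma 3.11]). Hence, almost surely,

$$
\lim_{x\to0}\frac{\log D_\pi(x)}{\log(1/x)}=\beta.\tag{12}
$$

For any sequence of records, $D_{\Pi^i}(x)\le D_\Pi(x)$. Since upper density is subadditive, also $D_\Pi(dx)\le\prod_iD_{\Pi^i}(x)$. If (7) fails, the $d+1$ events (12) therefore cannot all occur. The probabilities of their complements sum to at least one, and each is at most the corresponding error. ∎

### D.2. Tables with prescribed entries and margins

For $s\ge1$ and $L\ge2$, call a non-increasing probability sequence $(p_j)$ *$(\alpha,s,L)$-regular* if

$$
L^{-1}\le s\,p_j\,(1+j/s)^{1/\alpha}\le L\qquad\text{for all }j\ge1.
$$

**Lemma 4.** *For $\alpha\in(0,1)$ there is $C$ such that a $\mathrm{PD}(\alpha,s)$ sequence is $(\alpha,s,\log^Cs)$-regular with probability tending to one as $s\to\infty$.*

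*Proof.* Let $\psi$ be the inverse of $x\mapsto\alpha\,\Gamma(1-\alpha)^{-1}\int_x^\infty y^{-1-\alpha}e^{-y}\,dy$. By Pitman and Yor [12, Proposition 21], we may write $p_j=\psi(\Gamma_j/G)/G'$. Here the $\Gamma_j$ are the points of a unit Poisson process, $G$ is an independent $\mathrm{Gamma}(s/\alpha,1)$ variable, and the normalizing sum $G'$ is $\mathrm{Gamma}(s,1)$.

With probability tending to one, $\alpha G/s$ and $G'/s$ lie in $[1/2,2]$, and $1/\log s\le\Gamma_j/j\le\log s$ for all $j$. The last assertion follows from the strong law of large numbers. Moreover, $\psi(y)(1+y)^{1/\alpha}$ is bounded below by a positive constant, and above by a constant times $1+\log_+(1/y)$. Combining these bounds proves the lemma. ∎

**Lemma 5.** *Let $\alpha_1,\alpha_2,\alpha\in(0,1)$ satisfy $\max(\beta_1,\beta_2)\le\beta\le\beta_1+\beta_2$. There is $C_0$, depending only on these discounts, with the following property. Let $q^1$, $q^2$ and $p$ be regular with parameters $(\alpha_1,s_1,L)$, $(\alpha_2,s_2,L)$ and $(\alpha,s,L)$, and suppose that*

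$$
L^{C_0}\max(s_1,s_2)\le s\le L^{-C_0}s_1s_2.\tag{13}
$$

*Then the masses $p_j$ can be placed at distinct positions of $\mathbb N^2$ so that the row sums are $q^1$ and the column sums are $q^2$.*

*Proof.* Write $x\lesssim y$ if $x\le L^Cy$ for a constant $C$ depending only on the discounts, and not on $C_0$. Write $x\simeq y$ if also $y\lesssim x$. Let $T_j=\sum_{l\ge j}p_l$. Comparison with integrals gives $T_j\simeq(1+j/s)^{-1/\beta}$ and, for $0<h\le q_1^i$,

$$
\sum_r\min(q_r^i,h)\simeq\int_1^\infty\min(y^{-1/\alpha_i},s_ih)\,dy\simeq(s_ih)^{1-\alpha_i}.
$$

For $m\ge0$, define the level $h_{i,m}\in(0,q_1^i]$ by $\sum_r\min(q^i_r,h_{i,m})=4^{-m}$. Put $h_{i,-1}=h_{i,0}=q_1^i$. Then

$$
p_j\simeq\frac{T_j^{1+\beta}}s,\qquad h_{i,m}\simeq\frac{4^{-m(1+\beta_i)}}{s_i}.\tag{14}
$$

*The procedure.* Rows are the lines of side 1, and columns are the lines of side 2. The *deficit* of a line is its prescribed sum minus the mass already placed in it. We place $p_1,p_2,\dots$ in order. Just before $p_j$ is placed, the deficits on each side sum to $T_j$.

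In stage $m=1,2,\dots$, let $(a,b)=(1,2)$ if $m$ is odd, and $(a,b)=(2,1)$ otherwise. As long as some line of side $a$ has deficit above $h_{a,m}$, place the next mass in that line. Use a free position at which it crosses a line of side $b$ with deficit above $h_{b,m+1}$. Always choose the least admissible indices, so that the construction is measurable.

We show by induction that such a position exists, and that throughout stage $m$ the deficits $\delta^i_r$ satisfy

$$
\min(q_r^a,h_{a,m}/2)\le\delta_r^a\le h_{a,m-2},\qquad
\min(q_r^b,h_{b,m+1}/2)\le\delta_r^b\le h_{b,m-1}.\tag{15}
$$

These bounds hold initially. If they hold at the end of stage $m$, where also $\delta^a_r\le h_{a,m}$, then they hold at the start of stage $m+1$.

*A placement preserves (15).* Suppose that (15) holds when $p_j$ is about to be placed. Summing over lines, and using $\delta_r^b\le q_r^b$, gives

$$
4^{-m}/2\le T_j\le4^{-(m-1)}.\tag{16}
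$$

Thus $p_j\simeq4^{-m(1+\beta)}/s$. By (14), the inequalities $\beta\ge\beta_i$, and the first inequality in (13), we have $p_j\le\frac12\min(h_{a,m},h_{b,m+1})$ if $C_0$ is large. So the lower bounds in (15) are preserved. The upper bounds are preserved because deficits only decrease.

*A free position exists.* The lines of side $b$ with deficit at most $h_{b,m+1}$ have total deficit at most $4^{-(m+1)}$. By (16), the other lines of side $b$, which are the admissible ones, have total deficit at least $4^{-(m+1)}$. By (15), their number is at least

$$
4^{-(m+1)}/h_{b,m-1}\gtrsim s_b\,4^{m\beta_b}.
$$

Now count the occupied positions in the chosen line of side $a$. In stage $l\le m$, its deficit was at most $h_{a,l-2}$ and stayed non-negative, while each mass placed was $\gtrsim4^{-l(1+\beta)}/s$. The number of masses it received in that stage is therefore

$$
\lesssim(s/s_a)\,4^{l(\beta-\beta_a)}\le(s/s_a)\,4^{l\beta_b}.
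$$

Since $\beta_b>0$, the sum over $l\le m$ is $\lesssim(s/s_a)4^{m\beta_b}$. By the second inequality in (13), this is less than the number of admissible lines if $C_0$ is large. This completes the induction.

*Conclusion.* Each stage is finite, by (16) and $T_j\to0$. After stage $m$ the unplaced mass is at most $4^{-m}$, so every $p_j$ is eventually placed. The deficits are non-negative and their sum tends to zero. Hence all line sums are attained exactly. ∎

### D.3. Proof of part i)

For $l=1,\dots,d$, let $\beta_{(l)}=\min(\beta,\beta_1+\dots+\beta_l)$, and let $\alpha_{(l)}$ be the corresponding discount. By (7), we have $\beta_{(1)}=\beta_1$ and $\beta_{(d)}=\beta$. For $l\ge2$,

$$
\max(\beta_{(l-1)},\beta_l)\le\beta_{(l)}\le\beta_{(l-1)}+\beta_l.
$$

For large $t$, take independent sequences $q^i\sim\mathrm{PD}(\alpha_i,t)$, for $1\le i\le d$, and $p^l\sim\mathrm{PD}(\alpha_{(l)},t^{(l+1)/2})$, for $2\le l\le d$. Put $p^1=q^1$. Let $H_t$ be the event that all these sequences are regular, with their own parameters and with $L=\log^Ct$. By Lemma 4, $\mathbb P(H_t)\to1$ for a suitable $C$.

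For $l\ge2$ and large $t$, the scales $s_1=t^{l/2}$, $s_2=t$ and $s=t^{(l+1)/2}$ satisfy (13), because $t^{1/2}$ exceeds every fixed power of $L$. On $H_t$, Lemma 5 therefore arranges $p^l$ in a two-way table with margins $p^{l-1}$ and $q^l$. By induction on $l$, this places the masses of $p^d$ at distinct points of $\mathbb N^d$, with one-way margins $q^1,\dots,q^d$.

Take as prior the law of this table conditionally on $H_t$, and set $\theta_i=t$ and $\theta=t^{(d+1)/2}$. The conditioned law of each sequence is absolutely continuous with respect to its original law, and lies within total variation distance $1-\mathbb P(H_t)$ of it. Both properties pass to the sampled partitions. Choosing $t$ large enough completes the proof. ∎

## References

[1] Aldous, D. and Pitman, J. (1998). The standard additive coalescent. *The Annals of Probability* **26**, 1703–1726.

[2] Bertoin, J. and Goldschmidt, C. (2004). Dual random fragmentation and coagulation and an application to the genealogy of Yule processes. In *Mathematics and Computer Science III*, 295–308. Birkhäuser, Basel.

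[3] Bethlehem, J.G., Keller, W.J. and Pannekoek, J. (1990). Disclosure control of microdata. *Journal of the American Statistical Association* **85**, 38–45.

[4] Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. *The Annals of Mathematical Statistics* **33**, 882–886.

[5] Camerlenghi, F., Favaro, S., Naulet, Z. and Panero, F. (2021). Optimal disclosure risk assessment. *The Annals of Statistics* **49**, 723–744.

[6] Dong, R., Goldschmidt, C. and Martin, J.B. (2006). Coagulation–fragmentation duality, Poisson–Dirichlet distributions and random recursive trees. *The Annals of Applied Probability* **16**, 1733–1750.

[7] Favaro, S., Panero, F. and Rigon, T. (2021). Bayesian nonparametric disclosure risk assessment. *Electronic Journal of Statistics* **15**, 5626–5651.

[8] James, L.F. (2025). Coagulation-fragmentation duality of infinitely exchangeable partitions from coupled mixed Poisson species sampling models. *arXiv:2508.18668*.

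[9] Kingman, J.F.C. (1982). On the genealogy of large populations. *Journal of Applied Probability* **19A**, 27–43.

[10] Pitman, J. (1999). Coalescents with multiple collisions. *The Annals of Probability* **27**, 1870–1902.

[11] Pitman, J. (2006). *Combinatorial Stochastic Processes.* Lecture Notes in Mathematics 1875. Springer, Berlin.

[12] Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *The Annals of Probability* **25**, 855–900.

[13] Samuels, S.M. (1998). A Bayesian, species-sampling-inspired approach to the uniques problem in microdata disclosure risk assessment. *Journal of Official Statistics* **14**, 373–383.

[14] Stephens, M. and Donnelly, P. (2000). Inference in molecular population genetics. *Journal of the Royal Statistical Society, Series B* **62**, 605–635.
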